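# Optimal Rates and Exact Constants for Homogeneity Pursuit in Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Xu and Guan (2025) bounded the estimation error in multi-response generalized linear models whose coefficient matrix is row-sparse, has rank at most $r$, and has $m$ columns within total squared distance $\gamma$ of $K$ centers. Under their conditions, we prove a non-asymptotic bound that can be smaller by a power of $m$, and we show that it is the minimax rate. We then determine the leading constant for Gaussian regression with many responses and a nearly isometric design. If $\nu$ is the variance of one least squares coefficient and $K+\gamma/(m\nu)\to\infty$, homogeneity removes asymptotically exactly the fraction $K^{-2/r}/\{1+\gamma/(mr\nu)\}$ of the reduced-rank risk $\nu mr$. A variational formula covers the remaining values of $K$ and $\gamma$. The constant is attained without knowing the sparsity, the rank, $K$ or $\gamma$. We also show that the constrained likelihood estimator can miss the minimax rate by a polynomial factor.

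## 1 Introduction

Regression problems with many responses arise when preferences are estimated for many consumers, or habitat effects for many species. Similar responses often have similar coefficient vectors, and accuracy improves when these vectors are grouped during estimation (Price and Sherwood, 2018). This assumption is called column homogeneity.

Low rank and row sparsity are two other ways to share information. Suppose a $p\times m$ coefficient matrix has rank $r$ and $s$ nonzero rows. Up to logarithmic factors, its optimal squared error from $n$ observations has order $\{r(s+m)+s\log(ep/s)\}/n$ (Bunea, She and Wegkamp, 2012; Ma, Ma and Sun, 2020).

Dong, Xu and Guan (2025), henceforth DXG, combined the three assumptions. They require the $K$-means cost of the columns to be at most $\gamma$. With $k=\min(r,K)$, their Theorem 1 states that the constrained likelihood estimator has squared error of order

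$$
n^{-1}\left[\gamma' r(s+m)+s\log p+m\log K+\{s+\min(K^2,m)\}k\log m\right]. \tag{1.1}
$$

Here $\gamma'=\gamma$ when $\gamma$ is below a threshold (their case (a)), and $\gamma'=1$ otherwise (case (b)). They give no lower bound.

Optimal rates are known for parts of this problem. Exact clusters are treated by Klopp, Lu, Tsybakov and Zhou (2019) and Gao, van der Vaart and Zhou (2020), and sparse centers by Yao, Xie and Xu (2022). Duan and Wang (2023) allow tasks to be only approximately equal. The closest work is She, Shen and Zhang (2022), who combine low rank with exactly clustered rows. Their bounds match when the number of clusters is polynomial in the rank, and they point out the role of $K^{1/r}$. These results leave constant factors unspecified. When $\log K$ is comparable to $r$, however, the entire benefit of homogeneity is a constant factor.

We make three contributions. First, we find the minimax rate for all $(s,r,K,\gamma)$, with an upper bound that holds under the conditions of DXG. Second, we find the exact asymptotic minimax risk in the Gaussian model with many responses and attain it adaptively. This is the main result. To our knowledge, the exact joint dependence on rank, group number and within-group variation was not known even for orthogonal designs. Third, we show that a change of estimator is necessary, because the constrained estimator is not rate-optimal and can violate (1.1).

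Section 2 describes the model and two estimators, and Section 3 states their guarantees. Section 4 examines the constrained estimator. All proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The number of nonzero rows of $B$ is $\|B\|_{2,0}$. The symbol $\lesssim$ hides a numerical constant, and $\xi$ is a standard Gaussian vector independent of everything else.

## 2 Problem Formulation

### 2.1 Basic model setups

The responses $y_1,\dots,y_n\in\mathbb R^m$ are independent, with natural parameters $\theta_i^*=A^{*\top}z_i+B^{*\top}x_i$. The covariates $z_i\in\mathbb R^q$ and $x_i\in\mathbb R^p$ are fixed. The intercept belongs to $z_i$, so $q\ge1$. As in DXG, we consider two families.

- In the multinomial logistic model, $b(\theta)=\log(1+\sum_je^{\theta_j})$ and $\phi=1$.
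- In the generalized linear model, $y_{ij}$ has density $\exp\{(y\theta_{ij}^*-b_j(\theta_{ij}^*))/\phi_j\}$ with respect to a base measure. Here $b(\theta)=\sum_jb_j(\theta_j)$ and $\phi=\min_j\phi_j$.

Stack the observations into $Y$ and $\tilde X=[Z,X]$, and stack $A$ above $B=[\beta_1,\dots,\beta_m]$ to form $C=(A,B)$. The loss is

$$
\ell(C)=\sum_i b(A^\top z_i+B^\top x_i)-\langle Y,\tilde XC\rangle .
$$

For a partition $G$ of $\{1,\dots,m\}$ into $|G|$ nonempty groups, let $B\Pi_G$ be the matrix in which each column is replaced by its group mean. The $K$-means cost is $P_K(B)=\min_{|G|=K}\|B-B\Pi_G\|^2$, and the parameter space is

$$
\mathbb B=\mathbb B(s,r,K,\gamma)=\{(A,B):\ \|B\|_{2,0}\le s,\ \operatorname{rank}B\le r,\ P_K(B)\le\gamma\}.
$$

Throughout, $1\le r\le\min(s,m)$, $s\le p$, $1\le K\le m$ and $k=\min(r,K)$. The minimax risk is

$$
R^*=\inf_{\hat C}\sup_{C^*\in\mathbb B}\mathbb E\|\hat C-C^*\|^2 .
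$$

We let $\bar s\le p$ be a known upper bound on $s$.

### 2.2 Homogeneity pursuit with unknown structure

#### 2.2.1 Complexity-penalized likelihood

Fix a closed search region $\mathcal C$ that contains $C^*$ and on which $\|B\|_{2,0}\le\bar s$. Call it *$K$-stable* if $(A,B)\in\mathcal C$ implies $(A,B\Pi_G)\in\mathcal C$ whenever $|G|=K$.

The region $\mathcal C=\mathbb B$ used by DXG is $K$-stable. The set of all $(A,B)$ with $\|B\|_{2,0}\le\bar s$ is $K$-stable for every $K$. So is its subset on which the entries of $ZA$ and $XB$ obey a given bound.

A model $M=(S,G,j)$ consists of a set $S$ of at most $\bar s$ rows, a partition $G$, and an integer $1\le j\le\min(|S|,|G|)$. It contains those $(A,B)$ for which $B$ is supported on $S$, $B=B\Pi_G$ and $\operatorname{rank}B\le j$. Its complexity is

$$
d(M)=j(|S|+|G|)+|S|\log(ep/|S|)+1_{\{|G|<m\}}\,m\log|G| .
$$

Following the penalization principle of Birgé and Massart (2001), define

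$$
(\hat M,\hat C)\in\arg\min_{M,\ C\in M\cap\mathcal C}\ \Big\{\ell(C)+c_0\frac{\tau\rho^2}{\kappa}d(M)\Big\}. \tag{2.1}
$$

Here $c_0\ge200$, and $\kappa,\rho,\tau$ are the constants of Section 3.1.

#### 2.2.2 Shrinkage toward estimated centers

The exact constant is governed by a problem with a single response. For a random vector $\beta\in\mathbb R^r$, put $\operatorname{mmse}(\beta)=\mathbb E|\beta-\mathbb E(\beta\mid\beta+\xi)|^2$. Define

$$
V_{r,K}(D)=\sup\Big\{\operatorname{mmse}(\beta):\ \mathbb E\min_{a\le K}|\beta-\mu_a|^2\le D\text{ for some }\mu_1,\dots,\mu_K\in\mathbb R^r\Big\},
$$

$$
\psi_{r,K}(D)=r\Big\{1-\frac{K^{-2/r}}{1+D/r}\Big\}.
$$

**Proposition 1.** *Write $V=V_{r,K}(D)$ and $\psi=\psi_{r,K}(D)$.*

*(a) We have $\psi-5\psi^{3/4}\le V\le\psi$, and $V=\psi$ if $K=1$.*

*(b) As $K+D\to\infty$, $V/\psi\to1$ uniformly in $r$.*

*(c) For fixed $K$, $V_{r,K}$ increases with $r$ to a finite limit $V_{\infty,K}$. The map $(r,D)\mapsto V_{r,K}(D)$ is continuous on $(\mathbb N\cup\{\infty\})\times[0,\infty)$.*

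The ingredients of (a) come from information theory. The upper bound follows from the inequality of Stam (1959), and Barletta and Dytso (2026) give entropy bounds of this form for discrete priors. The lower bound quantifies the known fact that good codes have the estimation error of a Gaussian input; see Bustin and Shamai (2013). Sums of discrete and Gaussian inputs are studied by Dytso et al. (2016).

**Proposition 2.** *Let $c_1,\dots,c_K\in\mathbb R^u$, $D'>0$ and $v\ge1$. There is a rule $f:\mathbb R^u\to\mathbb R^u$ such that, for all $\beta_1,\dots,\beta_m\in\mathbb R^u$,*

$$
\sum_j\mathbb E|f(\beta_j+\sqrt v\,\xi)-\beta_j|^2\le v\,V_{u,K}(D')\max\Big\{m,\ \frac1{D'}\sum_j\min_a|\beta_j-c_a|^2\Big\}.
$$

Our second estimator applies such a rule to every column. The difficulty is that the centers are unknown, unbounded and possibly not separated. We therefore guess the labels of a small fraction of the columns, estimate the centers from these, and aggregate over all guesses.

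The construction is for the Gaussian model of Condition 4 below, rescaled so that $\sigma=1$ and $n\kappa=1$. Fix $\epsilon\in(0,1/4)$, and put $\eta=\epsilon^4$ and $v=1/(1-2\epsilon)$.

**(a) Splitting.** Let $(t_1,t_2,t_3)=(\epsilon,1-2\epsilon,\epsilon)$, and draw independent matrices $\Gamma_l$ with i.i.d. $N(0,1/t_l)$ entries. The matrices

$$
Y^{(l)}=Y+\Gamma_l-\sum_{l'}t_{l'}\Gamma_{l'}
$$

are independent, with mean $\tilde XC^*$ and noise variance $1/t_l$. This is the cloning device of Nemirovski (2000).

For $l=1,2$ and each $S$ with $|S|\le\bar s$, regress $Y^{(l)}$ on $[Z,X_S]$. Each column of the estimate has covariance at most $I/t_l$. Add independent Gaussian noise to make this covariance exactly $I/t_l$. Call the resulting blocks $A^{(l)}$ and $W^{(l)}=[w_1^{(l)},\dots,w_m^{(l)}]\in\mathbb R^{|S|\times m}$.

**(b) Candidates.** In this step and the next, $r$ and $K$ are running indices. A *long index* $\omega=(S,r,u,K,J,D')$ consists of

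- a set $S$ and integers with $1\le r\le|S|\le\bar s$, $u\in\{r,|S|\}$ and $1\le K\le m$;
- disjoint nonempty sets $J_1,\dots,J_K$ of columns, of total size $|J|$;
- a multiple $D'$ of $\epsilon$ in $(0,5\bar s/\epsilon]$.

Let $\hat U$ contain the $u$ leading eigenvectors of $W^{(1)}W^{(1)\top}$. Let $H$ be the $m\times K$ matrix with columns $1_{J_a}/\sqrt{|J_a|}$, and let $\hat N$ be a best approximation of $W^{(1)}H$ of rank at most $\min(r,K)$. Let $\hat\mu_a$ be the $a$th column of $\hat N$ divided by $\sqrt{|J_a|}$.

Round $\hat U^\top\hat\mu_a$ to a nearest point $c_a$ of the lattice $(\eta/u)^{1/2}\mathbb Z^u$. The rounding only serves to ensure measurability. Let $f$ be the rule of Proposition 2 for these centers. The candidate $C_\omega$ has first block $A^{(2)}$, and its second block is supported on $S$ with columns $\hat Uf(\hat U^\top w_j^{(2)})$.

A *short index* $\omega=(S,r)$ gives the same candidate with $u=r$ and $f$ the identity.

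**(c) Aggregation.** Give a short index the weight $\Lambda_\omega=3|S|\log(ep/|S|)$, and a long index the weight

$$
\Lambda_\omega=3|S|\log(ep/|S|)+K+2\log(1+D'/\epsilon)+|J|\log(K/\eta)+\eta m .
$$

Let $\check C_{\omega\omega'}$ be the least squares estimate from $Y^{(3)}$ and $[Z,X_{S_\omega\cup S_{\omega'}}]$, padded with zero rows. Put

$$
T_{\omega\omega'}=\|C_\omega-\check C_{\omega\omega'}\|^2-\|C_{\omega'}-\check C_{\omega\omega'}\|^2+2\epsilon^{-2}(\Lambda_\omega-\Lambda_{\omega'}).
$$

This finite matrix is skew-symmetric, so the game it defines has value zero. Hence some probability vector $\pi$ satisfies $\sum_\omega\pi_\omega T_{\omega\omega'}\le0$ for every $\omega'$. Take the one of least norm and set

$$
\hat C_\epsilon=\sum_\omega\pi_\omega C_\omega . \tag{2.2}
$$

This step combines pairwise tests (Birgé, 2006) with maximal lotteries (Fishburn, 1984).

## 3 Theoretical Justifications

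### 3.1 Technical conditions

Let $E=Y-\mathbb EY$ have rows $e_i$. With $\theta_i=A^\top z_i+B^\top x_i$, put

$$
\mathcal D(C)=\sum_i\{b(\theta_i)-b(\theta_i^*)-\langle\nabla b(\theta_i^*),\theta_i-\theta_i^*\rangle\}.
$$

**Condition 1.** For some $\kappa>0$, $\mathcal D(C)\ge\frac{n\kappa}2\|C-C^*\|^2$ for all $C\in\mathcal C$.

**Condition 2.** We have $|\tilde Xa|^2\le n\rho^2|a|^2$ whenever at most $2\bar s$ of the last $p$ entries of $a$ are nonzero.

**Condition 3.** We have $\mathbb E\exp(a^\top e_i)\le\exp(\tau|a|^2/2)$ for all $i$ and $a$.

For $\mathcal C=\mathbb B$ and $\bar s=s$, these follow from the three conditions of DXG after multiplying their $\tau$ by a numerical constant. Other regions are useful in logistic models. There $b$ grows linearly, so Condition 1 can hold only on a bounded region.

The next two conditions are used only for the exact constant. Fix a positive sequence $\delta_m\to0$.

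**Condition 4.** We have $Y=\tilde XC^*+E$ with i.i.d. $N(0,\sigma^2)$ errors and known $\sigma$. For the vectors $a$ in Condition 2,

$$
n\kappa|a|^2\le|\tilde Xa|^2\le n\rho^2|a|^2 .
$$

In this case we write $\nu_+=\sigma^2/(n\kappa)$ and $\nu_-=\sigma^2/(n\rho^2)$.

**Condition 5.** We have $s\le\min(\bar s,\delta_mm)$ and

$$
k(s+K)+s\log(ep/s)\le\delta_m\,m\,\{1+\psi_{r,K}(\gamma/(m\nu_+))\}.
$$

Condition 5 says that the responses are numerous enough for the support and the centers to be cheap to learn. For example, it allows $p\le m^2$, $s\le m^{1/3}$ and $K\le m^{1/2}$, with any $r$ and $\gamma$. We assume nothing about separation, group sizes or signal strength.

### 3.2 The minimax rate

Define

$$
\mathcal R(\nu)=\nu\{qm+s\log(ep/s)\}+\min\big[\nu r(s+m),\ \nu\{k(s+K)+m\log K\}+\gamma\big].
$$

**Theorem 1.** *Assume Conditions 1–3, and put $\nu=\tau\rho^2/(n\kappa^2)$ and $\chi=\tau\rho^2/(\phi\kappa)$. Suppose that $C^*\in\mathbb B(s,r,K,\gamma)$, $s\le\bar s$ and $\mathcal C$ is $K$-stable. For every $t>0$, with probability at least $1-e^{-t}$, the estimator (2.1) satisfies*

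$$
\|\hat C-C^*\|^2\le\max(8c_0,\,2\chi+1)\,\mathcal R(\nu)+8c_0\nu t .
$$

**Theorem 2.** *Suppose that $\mathrm{KL}(\mathbb P_C,\mathbb P_{C'})\le\|C-C'\|^2/(2\nu_0)$ on $\mathbb B$. Then $R^*\gtrsim\mathcal R(\nu_0)$. This remains true if all entries of $C^*$ are restricted to have absolute value at most $\sqrt{\nu_0\log(ep/s)}$.*

Under Condition 2, we may take $\nu_0=\sigma^2/(n\rho^2)$ for independent Gaussian responses. We may take $\nu_0=1/(n\rho^2)$ for independent Bernoulli responses and for the multinomial model. Thus the two theorems match when $\kappa,\rho,\tau,\phi$ are constants, as they are in DXG.

Apart from the term $qm/n$, Theorem 1 is never larger in order than (1.1). In case (a) of DXG, $n\gamma=O(s\log p+m\log K)$, and the second branch of the minimum gives the comparison. In case (b), the first branch does. The term $qm/n$ is the cost of estimating $A^*$. It is absent from (1.1), but Theorem 2 shows that it is unavoidable.

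The gain can be polynomial. Let $q=1$, $p=m$ and $s=r=\sqrt m$.

| Setting | Bound (1.1) | Theorem 1 |
|---|---|---|
| $K=2$, $\gamma=m/n$ | $m^{3/2}/n$ | $m/n$ |
| $K=\sqrt m$, $\gamma=0$ | $m^{3/2}\log m/n$ | $m\log m/n$ |

### 3.3 The exact constant

Define

$$
\Phi(\nu)=\nu m\{q+V_{r,K}(\gamma/(m\nu))\}.
$$

**Theorem 3.** *Assume Condition 4 and let $m\to\infty$, with all other quantities free to vary.*

*(a) We have $R^*\ge(1-o(1))\Phi(\nu_-)$.*

*(b) Let $\epsilon=\delta_m^{1/10}$. Uniformly over all $(s,r,K,\gamma)$ satisfying Condition 5, the estimator (2.2) satisfies*

$$
\sup_{C^*\in\mathbb B(s,r,K,\gamma)}\mathbb E\|\hat C_\epsilon-C^*\|^2\le(1+o(1))\Phi(\nu_+).
$$

*(c) Suppose that Condition 5 holds and $\rho^2/\kappa\to1$, and write $\nu=\nu_+$. Then $R^*=(1+o(1))\Phi(\nu)$. If in addition $K=1$ or $K+\gamma/(m\nu)\to\infty$, then*

$$
R^*=(1+o(1))\,\nu m\left[q+r\left\{1-\frac{K^{-2/r}}{1+\gamma/(mr\nu)}\right\}\right]. \tag{3.1}
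$$

The estimator does not use $s$, $r$, $K$ or $\gamma$, so adaptation is free even at the level of the constant. The requirement $\rho^2/\kappa\to1$ allows $p\gg n$. For instance, it holds with high probability for independent standard Gaussian covariates when $q+\bar s\log(ep/\bar s)=o(n)$.

Formula (3.1) measures the value of homogeneity. Without it, the low-rank block costs $\nu mr$. Homogeneity at least halves this cost precisely when $K^{2/r}\{1+\gamma/(mr\nu)\}\le2$. When $\log K+\gamma/(m\nu)=o(r)$, the cost becomes $2\nu m\log K+\gamma$. For $K=1$, it is the constant of Pinsker (1980) for a Euclidean ball.

## 4 Study of the Constrained Estimator

Let $\hat B^{\rm con}$ be the second block of a minimizer of $\ell$ over $\mathbb B$. The next result also holds if the rank is required to equal $r$, as in the program displayed by DXG.

**Proposition 3.** *Take the Gaussian model with $\sigma=1$ and*

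$$
q=K=1,\quad p=m,\quad n=m^2,\quad s=r=\lfloor m/\log m\rfloor,\quad \gamma=s/n .
$$

*There are a design with $\kappa=1$ and $\rho=2$, and a parameter $C^*\in\mathbb B$, such that*

$$
\mathbb P\Big\{\|\hat B^{\rm con}-B^*\|^2\ge\frac{s\sqrt m}{20n}\Big\}\to1 .
$$

The threshold of DXG has order $s\log m/n$ here, so the example belongs to their case (a). Both (1.1) and Theorem 1 give the order $m/n$, whereas the constrained estimator has error of order at least $m^{3/2}/(n\log m)$. Thus part (a) of their theorem, as stated in the January 2025 version, does not hold for that estimator. The estimator spends its budget $\gamma$ on fitting noise, and it selects the rows on which this pays most.

## 5 Discussion

We have determined the minimax rate under homogeneity, low rank and sparsity, and the exact constant for Gaussian regression with many responses. Several questions remain. Both estimators search over exponentially many indices, and we make no claim about efficient computation. For designs that are not nearly isometric, Theorem 3 locates the risk only within the factor $\rho^2/\kappa$. Condition 3 excludes Poisson responses, as it does in DXG. Finally, $\kappa$ decreases with the number of categories in the multinomial model, and Theorems 1 and 2 do not determine the resulting dependence on $m$.

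## Appendix

### A. Standard tools

**(T1)** The unit sphere of an $N$-dimensional space has a $1/2$-net of size at most $5^N$. The $a\times b$ matrices of unit norm and rank at most $j$ have a $1/3$-net of size at most $27^{j(a+b+1)}$ (Candès and Plan, 2011, Lemma 3.1). In both cases, the supremum of a linear form is at most twice its maximum on the net. For the second set, this follows by splitting the difference of two elements into two orthogonal matrices of rank at most $j$.

**(T2)** A standard Gaussian $a\times b$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|_{\rm op}^2\lesssim a+b$. If $a\le b$, then $\mathbb E\|\Gamma\Gamma^\top-bI\|_{\rm op}\lesssim\sqrt{ab}$ (Vershynin, 2018, Chapter 4).

**(T3)** Let $\beta\in\mathbb R^r$ have finite second moment, and let $y=\beta+\xi$. Write $\mathcal J(y)$ for the trace of its Fisher information and $h(y)$ for its differential entropy. Then

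$$
\operatorname{mmse}(\beta)=r-\mathcal J(y),\qquad \mathcal J(y)\ge2\pi er\,e^{-2h(y)/r}
$$

(Brown, 1971; Stam, 1959; Dembo, Cover and Thomas, 1991). The mutual information between $\beta$ and $\sqrt t\beta+\xi$ has derivative $\frac12\mathbb E|\beta-\mathbb E(\beta\mid\sqrt t\beta+\xi)|^2$, which is nonincreasing in $t$ (Guo, Shamai and Verdú, 2005).

**(T4)** Let $\mathcal P$ be a convex set of finitely supported priors for a Gaussian mean. Some estimator has average squared error at most $\sup_{\mathcal P}\operatorname{mmse}$ under every prior in $\mathcal P$. This is the minimax theorem (Le Cam, 1986, Chapter 2). Our use of it follows the minimax Bayes method of Donoho and Johnstone (1994).

**(T5)** Let $y=\theta+z$, and let $\hat\theta^R$ be the projection of an estimate $\hat\theta$ onto the ball of radius $R$ around $y$. Since this projection is a contraction,

$$
|\hat\theta^R-\theta|\le|\hat\theta-\theta|+(|z|-R)_+ .
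$$

Also $|\hat\theta^R-\theta|\le R+|z|$.

### B. Proof of Theorem 1

Fix a deterministic model $\bar M=(\bar S,\bar G,\bar j)$ and $\bar C=(\bar A,\bar B)\in\bar M\cap\mathcal C$.

*Step 1: approximation.* In the generalized linear model, Condition 3 gives

$$
b_j(\theta_{ij}^*+u)-b_j(\theta_{ij}^*)-ub_j'(\theta_{ij}^*)=\phi_j\log\mathbb Ee^{ue_{ij}/\phi_j}\le\frac{\tau u^2}{2\phi}.
$$

The vector form of this identity holds in the multinomial model. Condition 2 then gives $\mathcal D(\bar C)\le\frac{n\kappa}2\chi\|\bar C-C^*\|^2$.

*Step 2: noise.* Put $\Xi=\tilde X^\top E/(\rho\sqrt{n\tau})$. If the second block of $\Delta$ has at most $2\bar s$ nonzero rows, then $\langle\Xi,\Delta\rangle$ is sub-Gaussian with variance proxy $\|\Delta\|^2$.

Fix $M=(S,G,j)$. Let $\mathcal U$ be the space of matrices supported on $S$ whose columns are constant on the groups of $G$. It is isometric to $\mathbb R^{|S|\times|G|}$ by a map that preserves rank. Let $\bar B_1$ be the projection of $\bar B$ onto $\mathcal U$. It is obtained by zeroing rows of $\bar B\Pi_G$, so its rank is at most $\bar j$. Let $P$ and $Q$ project onto its column and row spaces. For $C\in M$,

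$$
C-\bar C=\big(A-\bar A,\ P(B-\bar B_1)Q-(\bar B-\bar B_1)\big)+\big(0,\ B-PBQ\big).
$$

The first summand lies in a fixed space of dimension at most $qm+\bar j^2+1\le qm+d(\bar M)$, whose second blocks are supported on $\bar S$. The matrix $B-PBQ$ lies in $\mathcal U$ and has rank at most $2j$. The two summands are orthogonal.

Counting supports and partitions gives

$$
\sum_Me^{-d(M)}\le\sum_{a,b,j\ge1}e^{-j(a+b)}<\tfrac12 .
$$

Apply (T1) to both summands and take a union bound over the nets and over $M$. With probability at least $1-e^{-t}$, for every $M$, the squares of the two normalized suprema add to at most

$$
8\big[\{qm+d(\bar M)\}\log5+3d(M)\log27+2d(M)+2t\big]\le100F_M,
$$

where $F_M=qm+d(\bar M)+d(M)+t$. By Cauchy–Schwarz, on this event

$$
\langle\Xi,C-\bar C\rangle\le10\sqrt{F_M}\,\|C-\bar C\|\qquad\text{for all }M\text{ and all }C\in M .
$$

*Step 3: comparison.* We have $\ell(C)-\ell(C^*)=\mathcal D(C)-\langle E,\tilde X(C-C^*)\rangle$. Condition 1 makes this coercive on $\mathcal C$, so the minimum in (2.1) is attained. Put $x=\|\hat C-C^*\|$ and $y=\|\bar C-C^*\|$. Comparing $(\hat M,\hat C)$ with $(\bar M,\bar C)$ and dividing by $n\kappa$ gives

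$$
\tfrac12x^2+c_0\nu d(\hat M)\le\tfrac\chi2y^2+c_0\nu d(\bar M)+10\sqrt{\nu F_{\hat M}}\,(x+y).
$$

The last term is at most $(x^2+y^2)/4+200\nu F_{\hat M}$. Since $c_0\ge200$,

$$
x^2\le(2\chi+1)y^2+8c_0\nu\{qm+d(\bar M)+t\}.
$$

Let $\bar S$ have size $s$ and contain the support of $B^*$. For the first branch of $\mathcal R$, take $\bar C=C^*$, the partition into singletons, and $\bar j=r$. For the second, take an optimal $K$-means partition $\bar G$, $\bar C=(A^*,B^*\Pi_{\bar G})$ and $\bar j=k$, so that $y^2\le\gamma$. ∎

### C. Proof of Theorem 2

Suppose $\mathbb B$ contains a cube $\{a\sum_{l\le N}\pm\Delta_l\}$ with orthonormal $\Delta_l$ and $a^2\le\nu_0/4$. Neighboring vertices have divergence at most $1/2$. Assouad's lemma then gives $R^*\ge Na^2/4$ (Tsybakov, 2009, Chapter 2). We use five cubes, setting all unspecified entries to zero. In the first four, $a^2=\nu_0/4$.

1. The entries of $A$ give $N=qm$.
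2. Fix a partition into $k$ groups. For each of $s$ rows and each group, take the normalized indicator of that group in that row. This gives $N=ks$.
3. The same construction with $k$ rows and $K$ groups gives $N=kK$.
4. Take all entries of $j=\min(r,\lfloor\log_2K\rfloor)$ rows. Each vertex has at most $2^j\le K$ distinct columns, and $N\gtrsim m\min(r,\log K)$.
5. Take the entries of an $r\times m$ or an $s\times r$ block, so that $N=r\max(s,m)$. With $a^2=\min(\nu_0/4,\gamma/N)$, we have $P_K(B)\le\|B\|^2\le\gamma$.

If $p\ge4s$, there is a set of $s$-sparse binary vectors $u$ with pairwise Hamming distances above $s/2$ and log-cardinality $\gtrsim s\log(p/s)$ (Massart, 2007, Lemma 4.10). Take $B=au1_m^\top/\sqrt m$, with $a^2$ a small multiple of $\nu_0\log(p/s)$. Fano's lemma gives $R^*\gtrsim\nu_0s\log(ep/s)$. If $p<4s$, the second cube already gives this bound.

All these matrices obey the stated bound on entries. Averaging the six bounds,

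$$
R^*\gtrsim\nu_0\{qm+s\log(ep/s)+k(s+K)+m\min(r,\log K)\}+\min\{\gamma,\nu_0r(s+m)\}.
$$

The right side is at least $\mathcal R(\nu_0)$. This is immediate when $\log K\le r$. Otherwise $k=r$, and the right side contains $\nu_0r(s+m)$. ∎

### D. Proofs of Propositions 1 and 2

With $x=2\log K+D$, elementary inequalities give

$$
\frac{rx}{r+x}\le\psi_{r,K}(D)\le\min(r,x). \tag{D.1}
$$

Also, $\psi_{r,K}$ is nonnegative, increasing, concave and 1-Lipschitz. We omit the subscripts $r,K$ in this section.

**Proof of Proposition 1(a).** Let $L$ be the index of the center nearest to $\beta$, and let $y=\beta+\xi$. Then

$$
h(y)\le\log K+h(y-\mu_L)\le\log K+\tfrac r2\log\{2\pi e(1+D/r)\}.
$$

By (T3), $\operatorname{mmse}(\beta)\le\psi(D)$.

For the lower bound, first let $D=0$. Write $\psi_0=\psi(0)$, which we may assume exceeds 1. Put $P=K^{2/r}-1$, so that $\psi_0=rP/(1+P)$. Draw $\mu_1,\dots,\mu_K$ independently from $N(0,PI_r)$, and draw $L$ uniformly. Let $\mathcal I(t)$ be the mutual information between $\mu_L$ and $\sqrt t\mu_L+\xi$, conditional on the centers. The Gaussian entropy bound gives $\mathcal I(t)\le\frac r2\log(1+tP)$.

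Put $y=\mu_L+\xi$. Let $\iota_a$ be the log ratio of the densities of $N(\mu_a,I)$ and $N(0,(1+P)I)$ at $y$. Then

$$
\iota_L=\log K+\frac{|y|^2}{2(1+P)}-\frac{|\xi|^2}2
$$

has mean $\log K$ and variance $\psi_0$. For $a\ne L$, $\mathbb E(e^{\iota_a}\mid L,\mu_L,y)=1$. Jensen's inequality, used as in soft-covering arguments (Hayashi, 2006), gives

$$
\mathcal I(1)=\mathbb E\iota_L-\mathbb E\log\Big(\frac1K\sum_ae^{\iota_a}\Big)\ge\log K-\mathbb E\log\big(1+e^{\iota_L-\log K}\big)\ge\log K-2\sqrt{\psi_0}.
$$

Hence, for $0<\alpha<1$,

$$
\mathcal I(1)-\mathcal I(1-\alpha)\ge-\tfrac r2\log(1-\alpha\psi_0/r)-2\sqrt{\psi_0}\ge\tfrac12\alpha\psi_0-2\sqrt{\psi_0}.
$$

By (T3), for some choice of centers the Bayes risk for $\mu_L$ at $t=1-\alpha$ is at least $\psi_0-4\sqrt{\psi_0}/\alpha$. Take $\beta=\sqrt{1-\alpha}\,\mu_L$ and $\alpha=\psi_0^{-1/4}$. This gives $V(0)\ge\psi_0-5\psi_0^{3/4}$.

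For general $D$, let $\beta_0$ have at most $K$ atoms, and put

$$
\beta=\sqrt{1+D/r}\,\beta_0+w,\qquad w\sim N(0,(D/r)I_r)\text{ independent of }\beta_0 . \tag{D.2}
$$

Then $\beta+\xi$ has the law of $\sqrt{1+D/r}\,(\beta_0+\xi)$. By (T3) and the scaling of Fisher information,

$$
\operatorname{mmse}(\beta)=\frac{D+\operatorname{mmse}(\beta_0)}{1+D/r},\qquad\text{while}\qquad\psi(D)=\frac{D+\psi_0}{1+D/r}.
$$

This proves the lower bound, and also the equality for $K=1$.

**Proof of (b).** We show that priors of the form (D.2) suffice, that is, $\{D+V(0)\}/(D+\psi_0)\to1$. This follows from (a) if $D+\psi_0\to\infty$.

Along a subsequence on which $D+\psi_0$ is bounded, $K\to\infty$, and (D.1) shows that $r$ is bounded. For fixed $r$, apply (T4) to all finitely supported priors. It shows that $V_{r,K}(0)$ increases with $K$ to the unrestricted minimax risk $r$. Since $\psi_0\le r$, the claim follows.

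**Proof of (c).** Appending zero coordinates shows that $V_{r,K}$ increases with $r$. The limit is finite by (a) and (D.1). For $c\ge1$, $\operatorname{mmse}(c\beta)\le c^2\operatorname{mmse}(\beta)$. Hence $V(D)\le V(c^2D)\le c^2V(D)$, which gives continuity at every $D>0$.

To treat $D=0$, write $\beta=\mu_L+w$ with $\mathbb E|w|^2\le D$. Let $Q$ project onto the span of the centers, and put $y_0=\mu_L+Q\xi$ and $y_1=Q(\beta+\xi)$. Let $f$ be the posterior mean of $\mu_L$ given $y_0$, clipped at radius $R$ as in (T5). Put $F_i=|f(y_i)-\mu_L|$, and let $e_R^2=\mathbb E(|\xi_K|-R)_+^2$ with $\xi_K\sim N(0,I_K)$. By (T5),

$$
(\mathbb EF_0^2)^{1/2}\le\sqrt{V(0)}+e_R,\qquad F_1\le\min(F_1,2R)+|w|+(|Q\xi|-R)_+ .
$$

The laws of $(L,y_0)$ and $(L,y_1)$ differ by at most $\mathbb E|w|/2$ in total variation. Therefore $\mathbb E\min(F_1,2R)^2\le\mathbb EF_0^2+2R^2\sqrt D$. Estimating $\beta$ by $f(y_1)$ yields

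$$
\sqrt{V(D)}\le\sqrt{V(0)}+2e_R+2\sqrt D+\sqrt2\,RD^{1/4}.
$$

Let $D\to0$ and then $R\to\infty$. All these bounds are uniform in $r$, so $V_{\infty,K}$ is also continuous. Dini's theorem gives the joint continuity. ∎

**Proof of Proposition 2.** Let $v=1$. Apply (T4) to the finitely supported priors whose mean squared distance to $\{c_1,\dots,c_K\}$ is at most $D'$. Put $g=\sum_j\min_a|\beta_j-c_a|^2$. One such prior gives weight $\min(1,mD'/g)$ to the empirical law of the $\beta_j$ and the remaining weight to $c_1$. The average risk under this prior is at most $V_{u,K}(D')$, which gives the claim. For general $v$, rescale and use $g/v\le g$. ∎

### E. Proof of Theorem 3

Put $D=\gamma/(m\nu_-)$ in part (a) and $D=\gamma/(m\nu_+)$ in part (b). Write $V=V_{r,K}(D)$ and $\psi=\psi_{r,K}(D)$. It suffices to show that every sequence of parameters has a subsequence along which the claim holds. We may therefore assume one of the following.

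- **Case I:** $K+D\to\infty$.
- **Case II:** $K$ is fixed, $D\to D_\infty<\infty$ and $r\to r_\infty\le\infty$.

#### E.1 The lower bound

Restrict $B$ to its first $r_0\le r$ rows. Let $\tilde X_0$ consist of $Z$ and the corresponding columns of $X$. Since $\nu_-\tilde X_0\tilde X_0^\top\preceq\sigma^2I$, the data can be simulated from an observation of $C$ in white noise of variance $\nu_-$. It is enough to bound the risk in that experiment. Rescale so that $\nu_-=1$, and let $N=(q+r_0)m$.

Give $A$ i.i.d. $N(0,T)$ entries, and give $B$ i.i.d. columns distributed as a vector $\beta$. The parameter belongs to $\mathbb B$ on the event $\mathcal E=\{P_K(B)\le mD\}$. Clip an arbitrary estimator at radius $\sqrt N$. Use the first bound of (T5) on $\mathcal E$ and the second on its complement. Since $\mathbb E(|\xi|-\sqrt N)_+^2\le1$ in dimension $N$, letting $T\to\infty$ gives

$$
\sqrt{m\{q+\operatorname{mmse}(\beta)\}}\le\sqrt{R^*}+1+2\sqrt{N\,\mathbb P(\mathcal E^c)}. \tag{E.1}
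$$

In Case I, take $r_0=r$ and use (D.2) with $D/(1+m^{-1/4})$ in place of $D$. By the proof of Proposition 1(b) and the concavity of $\psi$, we can arrange that $\operatorname{mmse}(\beta)\ge(1-o(1))\psi\ge(1-o(1))V$. Chebyshev's inequality for $\chi^2_{mr}$ gives $\mathbb P(\mathcal E^c)\le2/(r\sqrt m)$. Thus $N\mathbb P(\mathcal E^c)=o(qm)$, and (E.1) gives the claim.

In Case II, fix a finite $r_0\le r_\infty$, a number $\alpha\in(0,1)$, and any $\beta$ admissible in the definition of $V_{r_0,K}(\alpha D_\infty)$. If $D_\infty=0$, then $\mathcal E$ holds almost surely. Otherwise $\mathbb P(\mathcal E^c)\to0$ by the law of large numbers. Again $N\mathbb P(\mathcal E^c)=o(qm)$. Apply (E.1), optimize over $\beta$, and let $\alpha\uparrow1$ and $r_0\uparrow r_\infty$. Proposition 1(c) completes the proof of (a).

#### E.2 Two lemmas

From now on, $\sigma=1$ and $n\kappa=1$.

**Lemma 1.** *Let $o$ be a deterministic index whose set $S_o$ contains the support of $B^*$. Then*

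$$
(1-2\epsilon)\,\mathbb E\|\hat C_\epsilon-C^*\|^2\le(1+2\epsilon)\,\mathbb E\|C_o-C^*\|^2+2\epsilon^{-2}\Lambda_o .
$$

*Proof.* We first check that $\sum_\omega e^{-\Lambda_\omega}\le1$. The short indices contribute at most $\sum_{a\ge1}ae^{-2a}<1/4$. For long indices,

$$
\sum_J(\eta/K)^{|J|}\le(1+\eta)^m\le e^{\eta m}.
$$

The sums over $K$ and $D'$ are each below 1, and $u$ takes at most two values. So the long indices contribute less than $1/2$.

Condition on the candidates, which are independent of $Y^{(3)}$. Put

$$
x_\omega=\|C_\omega-C^*\|^2,\qquad \Delta_\omega=C_\omega-C_o,\qquad \zeta_\omega=2\langle\Delta_\omega,\check C_{\omega o}-C^*\rangle .
$$

The estimate $\check C_{\omega o}$ is unbiased, and its columns are independent with covariance at most $I/\epsilon$. Hence $\zeta_\omega$ is centered Gaussian with variance at most $4\|\Delta_\omega\|^2/\epsilon$. It follows that $\mathbb E\exp\{\frac{\epsilon^2}2(\zeta_\omega-\epsilon\|\Delta_\omega\|^2)\}\le1$. By Jensen's inequality,

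$$
\mathbb E\max_\omega\{\zeta_\omega-\epsilon\|\Delta_\omega\|^2-2\epsilon^{-2}\Lambda_\omega\}\le2\epsilon^{-2}\log\sum_\omega e^{-\Lambda_\omega}\le0 .
$$

Now $T_{\omega o}=x_\omega-x_o-\zeta_\omega+2\epsilon^{-2}(\Lambda_\omega-\Lambda_o)$ and $\sum_\omega\pi_\omega T_{\omega o}\le0$. Therefore

$$
\mathbb E\sum_\omega\pi_\omega x_\omega\le x_o+2\epsilon^{-2}\Lambda_o+\epsilon\,\mathbb E\sum_\omega\pi_\omega\|\Delta_\omega\|^2 .
$$

Use $\|\Delta_\omega\|^2\le2x_\omega+2x_o$ and the convexity of the loss, and then average over the candidates. ∎

The next lemma is a bound of the one-sided type studied by Cai and Zhang (2018). It needs no singular value gap.

**Lemma 2.** *Let $B$ be $s\times m$ with rank at most $r\le s\le m$. Let $W=B+\epsilon^{-1/2}\Gamma$ with $\Gamma$ standard Gaussian, and let $\hat P$ project onto the $r$ leading eigenvectors of $WW^\top$. Then $\mathbb E\|B-\hat PB\|^2\lesssim\epsilon^{-1}r\sqrt{sm}$.*

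*Proof.* Let $P$ be an orthogonal projection of rank $r$ with $PB=B$, and let $Q$ project onto the row space of $B$. Put $x=\|B-\hat PB\|$. Expand $\langle\hat P-P,WW^\top\rangle\ge0$ and use $\operatorname{tr}(\hat P-P)=0$. This gives

$$
\begin{aligned}
x^2&\le2\epsilon^{-1/2}\langle(\hat P-P)B,\Gamma\rangle+\epsilon^{-1}\langle\hat P-P,\Gamma\Gamma^\top-mI\rangle\\
&\le2\epsilon^{-1/2}x\|\Gamma Q\|+2r\epsilon^{-1}\|\Gamma\Gamma^\top-mI\|_{\rm op}.
\end{aligned}
$$

Since $\mathbb E\|\Gamma Q\|^2\le sr$, the claim follows from (T2). ∎

#### E.3 The upper bound

Fix $C^*\in\mathbb B$ and a set $S$ of size $s$ containing the support of $B^*$. Let $B=[\beta_1,\dots,\beta_m]$ be the restriction of $B^*$ to $S$. Put $F=m(1+\psi)$. Condition 5 reads

$$
s\le\epsilon^{10}m,\qquad k(s+K)+s\log(ep/s)\le\epsilon^{10}F . \tag{E.2}
$$

Proposition 1(a) and $q\ge1$ give $F\lesssim m(q+V)$. By Lemma 1, it is enough to find an index $o$ such that, uniformly in $C^*$,

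$$
\mathbb E\|C_o-C^*\|^2\le(1+o(1))\,m(q+V)+o(F),\qquad \epsilon^{-2}\Lambda_o=o(F). \tag{E.3}
$$

Passing to a further subsequence, we assume that each case distinction below has the same outcome for all $m$.

*Step 1: weak homogeneity.* Suppose $\psi\ge(1-\epsilon)r$. Equivalently, $K^{2/r}(1+D/r)\ge1/\epsilon$. This forces Case I, so $V/r\to1$. For the short index $o=(S,r)$, Lemma 2 and (E.2) bound the risk by $vm(q+r)+O(\epsilon^4mr)$. Also $\Lambda_o\le3\epsilon^{10}F$. Thus (E.3) holds.

From now on, assume $K^{2/r}(1+D/r)<1/\epsilon$, and put $\lambda=\log(1/\epsilon)>1$. We have $\psi\ge D/(1+D/r)$ and $\log K\le\lambda r/2$. By (D.1), also $\psi\ge\min(r/2,\log K)$. Hence

$$
D\le\psi/\epsilon,\qquad \log K\le\lambda\min(k,\psi). \tag{E.4}
$$

*Step 2: choice of the index.* Let $G_1,\dots,G_K$ be an optimal partition for $B$. Denote its group sizes by $m_a$, its means by $\mu_a$, and its within-group sums of squares by $g_a$. Thus $\sum_ag_a\le mD$. Put

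$$
n_a=\min\{m_a,\lceil\eta m_a+1/\eta\rceil\}.
$$

The mean of $n_a$ columns sampled without replacement from $G_a$ has mean squared distance at most $g_a/(m_an_a)$ from $\mu_a$. This distance is zero if $n_a=m_a$. Hence there are sets $J_a\subset G_a$ of size $n_a$ whose column means $\tilde\mu_a$ satisfy

$$
m_a|\tilde\mu_a-\mu_a|^2\le\eta g_a .
$$

Moreover, $m_a/n_a\le1/\eta$ and $|J|\le\eta m+2K/\eta$.

Choose a multiple $D'$ of $\epsilon$ with

$$
D+\epsilon(1+\psi)\le D'\le D+2\epsilon(1+\psi).
$$

By (E.4), $D'\le5r/\epsilon$, so this value is allowed. Put $u=r$ if $1+\psi>\epsilon r$, and $u=s$ otherwise. Let $o=(S,r,u,K,J,D')$.

By (E.4), $\log(K/\eta)\le5\lambda\min(k,1+\psi)$. Also $\log(1+D'/\epsilon)\lesssim\lambda s$. Therefore (E.2) gives

$$
\Lambda_o\lesssim\lambda\{s\log(ep/s)+\eta F+kK/\eta\}\lesssim\lambda\epsilon^4F .
$$

This proves the second part of (E.3).

*Step 3: the centers.* The matrix $BH$ has rank at most $k$ and columns $\sqrt{n_a}\,\tilde\mu_a$. The columns of $H$ are orthonormal, so $(W^{(1)}-B)H$ has i.i.d. $N(0,1/\epsilon)$ entries. By (T2),

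$$
\mathbb E\|\hat N-BH\|^2\le8k\,\mathbb E\|(W^{(1)}-B)H\|_{\rm op}^2\lesssim k(s+K)/\epsilon\le\epsilon^9F .
$$

Decomposing each group around its mean gives

$$
\begin{aligned}
\sum_j\min_a|\hat U^\top\beta_j-c_a|^2
&\le mD+\sum_am_a|\hat U^\top\mu_a-c_a|^2\\
&\le mD+3\eta mD+3\eta m+3\eta^{-1}\|\hat N-BH\|^2\\
&\le mD'+3\eta^{-1}\|\hat N-BH\|^2 .
\end{aligned}
$$

The three added terms in the second line come from sampling, rounding and noise. The last line uses $3\eta(D+1)\le\epsilon(1+\psi)$, which follows from (E.4). The final random term has expectation $O(\epsilon^5F)$, and this is $O(\epsilon^4mD')$ because $mD'\ge\epsilon F$.

*Step 4: the risk of the candidate.* The first block has risk $vqm$. The error of the second block splits orthogonally along the range of $\hat U$.

The part outside this range vanishes if $u=s$. Otherwise $r<(1+\psi)/\epsilon$, and Lemma 2 bounds its expectation by $O(\epsilon^4mr)=O(\epsilon^3F)$.

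For the part inside the range, condition on $W^{(1)}$ and apply Proposition 2 with Step 3. Altogether,

$$
\mathbb E\|C_o-C^*\|^2\le vqm+\{1+O(\epsilon^4)\}\,vm\,V_{u,K}(D')+O(\epsilon^3F).
$$

*Step 5: the constant.* It remains to show that $V_{u,K}(D')\le V+o(1+\psi)$.

In Case I with $u=r$, Proposition 1(a) and the Lipschitz property give

$$
V_{u,K}(D')\le\psi+2\epsilon(1+\psi).
$$

In Case I with $u\ne r$, we have $\psi\le\epsilon r$. Then (D.1) gives $2\log K+D\le\psi/(1-\epsilon)$, and so

$$
V_{u,K}(D')\le2\log K+D'\le\frac{\psi}{1-\epsilon}+2\epsilon(1+\psi).
$$

In both situations, Proposition 1(b) gives the claim.

In Case II, $\psi$ is bounded, so $D'\to D_\infty$. Either $u=r$, or $u\ge r\ge1/\epsilon\to\infty$. Thus $u\to r_\infty$, and Proposition 1(c) gives the claim. This proves (E.3), and hence (b).

Finally, $V_{r,K}$ is nondecreasing, so $\Phi(\nu_+)\le(\rho^2/\kappa)\Phi(\nu_-)$. Part (c) follows from (a), (b) and Proposition 1. ∎

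### F. Proof of Proposition 3

Let $Z=1_n$, and choose the columns of $X$ orthogonal to $Z$ and to each other. Give column $l$ squared norm $n\lambda_l$, where $\lambda_l=1$ for $l\le s$ and $\lambda_l=4$ otherwise. Let all entries in the first $s$ rows of $B^*$ be equal, with $n\|B^*\|^2=s\sqrt m/10$, and let the other rows vanish.

The loss separates in $A$ and $B$. Let $t_l$ be row $l$ of $\sqrt nB$. The estimator maximizes

$$
\Psi(B)=\sum_l\big\{2\langle\lambda_lt_l^*+\sqrt{\lambda_l}\,\xi_l,\,t_l\rangle-\lambda_l|t_l|^2\big\},
$$

where the $\xi_l$ are independent $N(0,I_m)$ vectors. Write $t_l=a_l1_m/\sqrt m+w_l$ and $\xi_l=z_l1_m/\sqrt m+\xi_l'$, with $w_l$ and $\xi_l'$ orthogonal to $1_m$. The homogeneity constraint is $\sum_l|w_l|^2\le s$. Gaussian concentration gives $|\xi_l'|=(1+o_P(1))\sqrt m$ uniformly in $l$.

The terms in the $a_l$ contribute at most

$$
\sum_l(\sqrt{\lambda_l}\,a_l^*+z_l)^2\le\tfrac15s\sqrt m+2\sum_lz_l^2=\big(\tfrac15+o_P(1)\big)s\sqrt m .
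$$

Suppose the support of $B$ contains at least $s/2$ of the true rows. Then the $\lambda_l$ on this support add to at most $5s/2$. By Cauchy–Schwarz, the terms in the $w_l$ contribute at most $(\sqrt{10}+o_P(1))s\sqrt m$. Hence, uniformly over such $B$,

$$
\Psi(B)\le(3.4+o_P(1))\,s\sqrt m .
$$

On the other hand, take $t_l=\xi_l'/|\xi_l'|$ on $s$ of the null rows, and zero elsewhere. This matrix is feasible and has rank $s$ almost surely. It gives $\Psi=(4+o_P(1))s\sqrt m$.

With probability tending to one, every maximizer therefore omits more than half of the true rows. Its squared error is then at least $\|B^*\|^2/2=s\sqrt m/(20n)$. ∎
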